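# Matrix-valued multiplicative bias correction for asymmetric kernel estimators of densities that may vanish

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiplicative bias correction aims at a density estimator that is nonnegative and still converges at a higher-order rate. Its theory for asymmetric kernels assumes a positive density. We show that zeros are a real obstacle for the usual corrections, and then construct a correction that overcomes them.

Consider the quadratic densities on $[0,1]^d$. Every differentiable, homogeneous, nonnegative rule with a compact window and a nonrandom bandwidth tending to zero has worst-case mean integrated squared error at least of order $n^{-5/(5+d)}$. Every linear estimator truncated below at a nonrandom level has worst-case squared Hellinger risk at least of order $n^{-6/7}$.

We then arrange the Jones–Linton–Nielsen factors of $D$ beta or gamma kernels in a matrix and apply it repeatedly. The result is a genuine density. Its expected Kullback–Leibler loss exceeds that of the best member of its sum-of-squares model by at most $4D/(n+1)$, for every true density, sample size and dimension. With beta kernels, it attains the minimax rate over sums of squares of Hölder functions, for every smoothness and dimension. For $d=1$ it also does so over Hölder and analytic classes without a lower bound. A sequential variant covers these two classes for $d\ge2$.

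*Keywords:* multiplicative bias correction; asymmetric kernel; sum of squares; oracle inequality; Kullback–Leibler risk; saturation.

## 1. Introduction

Let $X_1,\dots,X_n$ be an iid sample from a density $f$ on $\mathcal S=[0,1]^d$ or $[0,\infty)^d$. An asymmetric kernel density estimator (KDE) has the form

$$\widetilde f_b(x)=\frac1n\sum_{i=1}^nK(X_i;x,b),$$

where $K(\cdot;x,b)$ is a density on $\mathcal S$ that concentrates near $x$ as $b\to0$. The standard choices are the beta and gamma kernels of Chen (1999, 2000). The resulting estimators are nonnegative and consistent at the boundary, but they gain nothing from more than two derivatives; see Bertin and Klutchnikoff (2011) and Ouimet (2026). Two kinds of correction are used to go further.

### 1.1. Additive bias reduction

A signed combination of KDEs cancels leading bias terms (Schucany and Sommers (1977)). Negative values are then removed by truncation, which does not increase the mean integrated squared error (MISE); see also Glad et al. (2003). However, one reason for wanting a nonnegative estimate is to take its logarithm or square root. The relevant losses are then

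$$KL(f,g)=\int f\log(f/g),\qquad H^2(f,g)=\int(\sqrt f-\sqrt g)^2 .$$

For densities, $H^2\le KL$. We shall see that truncated linear estimators lose a power of $n$ in these losses.

### 1.2. Nonnegative bias reductions

The corrections of Terrell and Scott (1980) (TS), Jones and Foster (1993) (JF) and Jones et al. (1995) (JLN) preserve the sign. The last one multiplies a pilot estimate $g$ by

$$\alpha(x;g)=\frac1n\sum_{i=1}^n\frac{K(X_i;x,b)}{g(X_i)}.\tag{1}$$

Di Marzio and Taylor (2004) relate its repetition to boosting.

Igarashi and Kakizawa (2018) analyzed the JLN correction of asymmetric KDEs. They showed that using the same data in the numerator and denominator of (1) affects the leading variance term. They obtained the MISE rate $n^{-8/(8+d)}$ for $d<8$ and positive $f$. On $[0,\infty)^d$, their MISE is truncated and a tail condition on $1/f$ is imposed. This leaves open whether a multiplicative correction can exploit all the smoothness of $f$ when nothing is known about $1/f$.

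### 1.3. Related likelihood methods

Densities have been modeled by squared polynomials (Gallant and Nychka (1987)) and by positive semidefinite matrices (Rudi and Ciliberto (2021), who give $L^2$ rates up to logarithms). The Kullback–Leibler theory of Barron and Sheu (1991) requires a bounded log-density.

Without boundedness, averaged Bayes predictors over a convex model of dimension $D$ have excess risk of order $D(\log n)/n$ (Blum and Kalai (1999), Catoni (2004)). The Hellinger oracle inequalities of Baraud and Birgé (2018) have a leading constant larger than one. Compton et al. (2026) treat Kullback–Leibler loss without boundedness when $f$ is itself a mixture of finitely many known densities. Some of the polynomial rates in Section 4 can also be reached by mixing over a net of exponential size (Yang and Barron (1999)).

Our construction borrows three ideas.

- The log-determinant penalty is the "hedging" of Blume-Kohout (2010).
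- The update is a penalized form of the matrix version, due to Lin et al. (2021), of the algorithm of Cover (1984).
- Bounding leave-one-out effects by leverages follows Koren and Levy (2015); see also Mourtada and Gaïffas (2022) and Jézéquel et al. (2022).

### 1.4. Overview of the paper

Section 2 defines the matrix-valued correction and gives the main result, Theorem 1. It is an oracle inequality with leading constant one, no logarithmic factor and no assumption on $f$, valid after an explicit number of corrections. To our knowledge it is new. Section 3 specializes it to beta and gamma kernels. Section 4 derives minimax rates and adaptation for classes of densities that may vanish. Section 5 shows that two broad classes of scalar corrections cannot attain these rates when the smoothness is high. Proofs are in the Appendix.

**Notation.** Matrices are real. For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite, and functions such as $\log A$ are defined spectrally. For $s=l+\gamma$ with $l\ge0$ an integer and $0<\gamma\le1$, the norm $\|\cdot\|_{C^s}$ adds the supremum norms of the derivatives up to order $l$ and the $\gamma$-Hölder constants of those of order $l$. Vector values are measured in the Euclidean norm. Constants $c,C>0$ do not depend on $n$ or on the smoothing parameter.

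## 2. Matrix-valued JLN-type bias correction

### 2.1. Assumptions

The only assumption concerns the kernel.

**A.** $M$ is a measurable map from $\mathcal S$ to the nonzero positive semidefinite $N\times N$ matrices, and $\int_{\mathcal S}M(x)\,dx=I$.

Let $D$ be the dimension of the linear span of $\{M(x):x\in\mathcal S\}$. Put

$$p_A(x)=\operatorname{tr}\{AM(x)\},\qquad \mathcal P(M)=\{p_A: A\succeq0,\ \operatorname{tr}A=1\}.$$

Every member of $\mathcal P(M)$ is a density. For positive definite $A$, the correction factor is

$$G(A)=\sum_{i=1}^n\frac{M(X_i)}{p_A(X_i)}+A^{-1}.\tag{2}$$

The sum is the matrix form of (1), as Section 3 makes explicit. The term $A^{-1}$ keeps the denominators away from zero, much like the constant $\epsilon$ of Igarashi and Kakizawa (2018).

With $\nu=n+N$, define

$$A_0=\frac{\nu}{N}I,\qquad \log A_{k+1}=\log A_k+\log G(A_k),\qquad \widehat f^{[k]}=\frac{p_{A_k}}{\operatorname{tr}A_k}.\tag{3}$$

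Each $\widehat f^{[k]}$ is a strictly positive density. When the matrices commute, the update is simply $A_{k+1}=A_kG(A_k)$.

### 2.2. Main results

**Theorem 1** *Suppose that Assumption A holds. For every density $f$ on $\mathcal S$, every $n\ge1$ and every $k\ge6\nu\log\nu$,*

$$E\,KL(f,\widehat f^{[k]})\le\inf_{q\in\mathcal P(M)}KL(f,q)+\frac{N+3D}{n+1}.$$

No early stopping is needed. The key step is a deterministic bound on the reuse of the data in (2). At the limit of (3), the effects of the observations on the logarithms of their own denominators add up to at most $3D$ (Lemma A.1).

For a convex model with no convenient matrix description, the observations can be used one at a time. Let $\mathcal P$ be a compact convex set of densities of affine dimension $D-1$. Assume that at each $x$ some member is positive. Start from the uniform distribution on $\mathcal P$. When $X_i$ arrives, multiply the weight of each $p$ by $p(X_i)/g(X_i)$, where $g$ is the current mixture. This gives the Bayes predictor

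$$\overline f(x)=\frac{\int_{\mathcal P}p(x)\prod_{i=1}^np(X_i)\,dp}{\int_{\mathcal P}\prod_{i=1}^np(X_i)\,dp}.\tag{4}$$

**Proposition 2** *For every density $f$ and every $n\ge1$,*

$$E\,KL(f,\overline f)\le\inf_{q\in\mathcal P}KL(f,q)+\log\Big(1+\frac{D-1}{n+1}\Big).$$

For histograms, this is the known bound for Laplace's rule (Catoni (2004)). Its constant is better than that of Theorem 1. On the other hand, (4) requires integration in dimension $D-1$, whereas a step of (3) requires only sums and eigendecompositions.

## 3. Special cases

**Example 1 (beta kernel)** Let $K(t;x,b)\propto t^{x/b}(1-t)^{(1-x)/b}$ on $[0,1]$. Take $b=1/m$ with $m$ even, and $x_j=jb$ for $j=0,\dots,m$. Define

$$v(t)=\big(\sqrt{K(t;x_j,b)}\big)_{j=0}^m,\qquad \Sigma=\int vv^\top,\qquad M=\Sigma^{-1/2}vv^\top\Sigma^{-1/2}.\tag{5}$$

Assumption A holds with $N=m+1$. The geometric mean of two beta kernels is a multiple of a third:

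$$v_j(t)v_l(t)=\Sigma_{jl}\,K\Big(t;\frac{x_j+x_l}2,b\Big).$$

Hence $D=2m+1$, although $A$ has about $m^2/2$ free entries. Moreover, with $g=p_A/\operatorname{tr}A$, the sum in (2) equals

$$\frac n{\operatorname{tr}A}\,\Sigma^{-1/2}\Big[\Sigma_{jl}\,\alpha\Big(\frac{x_j+x_l}2;g\Big)\Big]_{j,l}\Sigma^{-1/2}.$$

Thus the data enter (3) only through the ordinary JLN factors (1) at $2m+1$ points. The estimate is a linear combination of $2m+1$ beta kernels. Its coefficients may be negative, but the combination is positive.

To describe the model, write $t=\sin^2(\omega/2)$ with $\omega\in[0,\pi]$. The functions $v_j\propto\sin^j(\omega/2)\cos^{m-j}(\omega/2)$ are $m+1$ linearly independent trigonometric polynomials of degree at most $m/2$, so they span all such polynomials. Therefore $\mathcal P(M)$ consists of all densities that are sums of squares of trigonometric polynomials of degree at most $m/2$ in $\omega$.

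**Example 2 (gamma kernel)** Let $K(t;x,b)\propto t^{x/b}e^{-t/b}$ on $[0,\infty)$, with any $b>0$ and $x_j=jb$ for $j=0,\dots,m$. The formulas for $M$ and for the correction factor are unchanged, and again $N=m+1$ and $D=2m+1$. The model contains every density $P(t)e^{-t/b}$ with $P$ a polynomial of degree at most $m$. Indeed, $P(y^2)$ is nonnegative on $\mathbb R$, and hence is a sum of two squares.

In $d$ dimensions we use $M(x_1)\otimes\dots\otimes M(x_d)$ in either example. Then $N\le D=(2m+1)^d$, and the remainder in Theorem 1 is at most $4D/(n+1)$.

**Example 3 (diagonal kernel)** For positive densities $g_1,\dots,g_J$, let $M=\operatorname{diag}(g_1,\dots,g_J)$. Theorem 1 bounds the risk by $\min_jKL(f,g_j)+4J/(n+1)$. We use this to choose $m$.

## 4. The cases $[0,1]^d$ and $[0,\infty)^d$: product-type beta kernel

Write $x(\omega)=(\sin^2(\omega_l/2))_{l=1}^d$. We consider three classes of densities on $[0,1]^d$. None imposes a positive lower bound.

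- $\mathcal R^s(L)$: $f(x(\omega))=|\Psi(\omega)|^2$ on $[0,\pi]^d$, where $\Psi:\mathbb R^d\to\mathbb R^r$ is $2\pi$-periodic in each variable, $\|\Psi\|_{C^s}\le L$, and $r$ is arbitrary.
- $\mathcal H^s(L)$: $\|f\|_{C^s}\le L$.
- $\mathcal A^\tau(L)$: $f$ has a holomorphic extension, bounded by $L$, to $\{z\in\mathbb C^d:\max_l\operatorname{dist}(z_l,[0,1])<\tau\}$.

Every density that is a finite sum of squares of $C^s$ functions of $x$ lies in some $\mathcal R^s(L)$. This includes all positive $C^s$ densities. Factors $x_l$ and $1-x_l$ are allowed too, since $x_l=x_l^2+\frac14\sin^2\omega_l$, and similarly for $1-x_l$.

Let $\widehat f_m$ be the estimator (3) with the product beta kernel and $k\ge6\nu\log\nu$. Let $\overline f_m$ be the estimator (4) over all polynomial densities of degree at most $m$ in each variable.

**Theorem 3** *Let $d\ge1$ and $s,\tau,L>0$, and let $m\ge2$ be even.*

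(i) *Uniformly over $\mathcal R^s(L)$,*
$$E\,KL(f,\widehat f_m)\le C(m^{-2s}+m^d/n).$$

(ii) *Let $g_m=\overline f_m$, or let $d=1$ and $g_m=\widehat f_m$. Then*
$$E\,KL(f,g_m)\le\begin{cases}C(m^{-s}+m^d/n)&\text{uniformly over }\mathcal H^s(L),\\ C(e^{-cm}+m^d/n)&\text{uniformly over }\mathcal A^\tau(L).\end{cases}$$

(iii) *Optimizing over $m$ gives, respectively, the rates*
$$n^{-2s/(2s+d)},\qquad n^{-s/(s+d)},\qquad (\log n)^d/n.$$
*If $L$ is large enough, these are the minimax rates, both for $KL$ and for $H^2$.*

(iv) *One estimator, obtained by combining the above as in Example 3, attains all these rates without knowledge of the class or of $s,\tau,L$.*

The lower bounds in (iii) use the standard hypercube method. That small densities slow the Hellinger rate on Hölder classes goes back to Birgé (1986).

**Remark 1 (unbounded support)** Both losses are invariant under the map $x_l\mapsto x_l/(1+x_l)$, so Theorem 3 transfers to the corresponding classes on $[0,\infty)^d$. The loss is not truncated, and a light tail simply becomes a zero at the boundary. For example, let $d=1$, and let $f$ be smooth on $[0,\infty)$, with $f$ and all its derivatives decaying faster than every power. The transformed density is $C^\infty$ on $[0,1]$, so the adaptive estimator has risk $O(n^{-1+\eta})$ for every $\eta>0$. This covers all five test densities of Igarashi and Kakizawa (2018).

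**Remark 2 (MISE)** If $f\le B$, then
$$\int\{\min(g,B)-f\}^2\le4B\,H^2(f,g).\tag{6}$$
Hence, for suitable $m$, the capped estimator $\min(\widehat f_m,L^2)$ has MISE $O(n^{-2s/(2s+d)})$ on $\mathcal R^s(L)$. For $s=4$ this is the rate $n^{-8/(8+d)}$, now with zeros allowed and for every $d$.

## 5. Limits of scalar corrections

Let $\mathcal Q$ be the set of densities on $[0,1]^d$ of the form $c_1(x_1-a)^2+c_2$, with $a\in[0,1]$ and $c_1,c_2\ge0$. It lies in each class of Section 4 when $L$ is large. It also lies in the product beta model with $m=2$, so Theorem 1 gives risk $O(1/n)$ uniformly over $\mathcal Q$.

We first formalize a nonnegative correction with a single bandwidth. Let $\mathcal W=[-1,1]^d$. Let $\kappa$ be a bounded measurable map from $\mathcal W$ to a separable Hilbert space $\mathbb H$, extended by zero outside $\mathcal W$. For a finite measure $\mu$ on $\mathcal W$, put $Z(\mu)=\int\kappa\,d\mu$. We identify a function $q(u)$ with the measure $q(u)\,du$ on $\mathcal W$.

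A *smooth local rule* is a nonnegative estimator that satisfies

$$\widehat f_h(x)=\Phi\Big(\frac1{nh^d}\sum_{i=1}^n\kappa\Big(\frac{X_i-x}h\Big)\Big),\qquad x\in[h,1-h]^d,$$

where $\kappa$ and the measurable function $\Phi:\mathbb H\to\mathbb R$ do not depend on $n$ or $h$, and:

- **B1.** $\Phi(Z(\mu))\ge0$ for all $\mu\ge0$, and $\Phi(Z(1))=1$.
- **B2.** $\Phi(cz)=c\,\Phi(z)$ for all $c\ge0$.
- **B3.** $\Phi$ is Fréchet differentiable in neighborhoods of $Z(1)$ and $Z(u_1^2)$.

With a smooth, compactly supported, symmetric kernel $K\ge0$ such that $K(0)>0$, the original TS and JF estimators are smooth local rules with $\mathbb H=\mathbb R^2$. So is the JLN estimator. Scale $K$ to have support in $\mathcal W/2$, let $\mathbb H$ be the Sobolev space of order $-d$, and take $\kappa(u)=\delta_u$ and

$$\Phi(\mu)=(K*\mu)(0)\int\frac{K}{K*\mu}\,d\mu .$$

This functional is smooth wherever $K*\mu>0$ on $\mathcal W/2$. The same applies to any fixed number of repetitions.

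**Theorem 4** *For every smooth local rule and every nonrandom sequence $h=h_n\to0$,*

$$\liminf_{n\to\infty}n^{3/(3+d)}\sup_{f\in\mathcal Q}E\,H^2(f,\widehat f_h)>0,\qquad \liminf_{n\to\infty}n^{5/(5+d)}\sup_{f\in\mathcal Q}E\int(\widehat f_h-f)^2>0.$$

Truncating an additive correction avoids B3, but meets a second limit.

**Theorem 5** *There is an absolute constant $c>0$ such that the following holds for all large $n$. For any measurable real function $w$ and any measurable $\epsilon\ge0$, both nonrandom and possibly depending on $n$, the estimator*

$$\widehat f(x)=\max\Big\{\frac1n\sum_{i=1}^nw(X_i;x),\ \epsilon(x)\Big\}$$

*satisfies $\sup_{f\in\mathcal Q}E\,H^2(f,\widehat f)\ge c\,n^{-6/7}$.*

Consequently, on $\mathcal R^s(L)$ with $L$ large:

- smooth local rules miss the Hellinger rate of Theorem 3 when $s>3/2$;
- they miss the MISE rate of Remark 2 when $s>5/2$;
- truncated linear estimators miss the Hellinger rate when $s>3d$.

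**Remark 3 (scope)** Theorem 5 covers additive corrections of any order for any asymmetric kernel. Theorem 4 assumes a compact window, so it does not literally include scalar corrections of the beta or gamma KDE. Neither theorem covers data-dependent bandwidths or a final renormalization. For the estimator (3), our results concern global risk, and we do not claim pointwise bias and variance expansions.

## Appendix

### A.1. The oracle inequalities

For positive definite $A$, put
$$\Lambda(A)=\sum_{i=1}^n\log p_A(X_i)+\log\det A .$$
Its gradient is $G(A)$. The function $\Lambda(A)-\operatorname{tr}A$ is strictly concave, and it tends to $-\infty$ at infinity and at the boundary of the positive definite cone. It therefore has a unique maximizer $\widehat A$, characterized by $G(\widehat A)=I$. Since $\operatorname{tr}\{AG(A)\}=\nu$ for every $A$, we have $\operatorname{tr}\widehat A=\nu$. Since $\widehat A^{-1}\preceq G(\widehat A)$, we have $\widehat A\succeq I$. Write $\widehat f^{[\infty]}=p_{\widehat A}/\nu$.

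**Lemma A.1** *Take any $n+1$ points $X_1,\dots,X_{n+1}$. Let $A$ be the maximizer computed from all of them, and $A_{(i)}$ the maximizer computed without $X_i$. Then*
$$\sum_{i=1}^{n+1}\log\frac{p_A(X_i)}{p_{A_{(i)}}(X_i)}\le3D.$$

**Proof** The matrices $V_j=A^{1/2}M(X_j)A^{1/2}/p_A(X_j)$ are positive semidefinite with trace one. Fix $i$, and write
$$A^{-1/2}A_{(i)}A^{-1/2}=I+Y,\qquad u_j=\operatorname{tr}(V_jY).$$
Then $p_{A_{(i)}}(X_j)=(1+u_j)p_A(X_j)$. Let $y_1,\dots,y_N>-1$ be the eigenvalues of $Y$. Each $u_j$ lies in $[y_{\min},y_{\max}]$.

Multiply the two stationarity equations by $A^{1/2}$ on both sides:
$$\sum_jV_j+I=A=\sum_{j\ne i}\frac{V_j}{1+u_j}+(I+Y)^{-1}.$$
Subtract, and take the trace against $Y$. This gives
$$\delta_i:=-u_i=\sum_{j\ne i}\frac{u_j^2}{1+u_j}+\sum_{l=1}^N\frac{y_l^2}{1+y_l}.\tag{A.1}$$
In particular $0\le\delta_i<1$.

Suppose that $\delta_i>0$. Since $y_{\min}\le-\delta_i$, the term of $y_{\min}$ in (A.1) is at least $\delta_i^2/(1-\delta_i)$. Hence $\delta_i\le1/2$. If $y_{\max}>0$, then (A.1) also gives
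$$\frac{y_{\max}^2}{1+y_{\max}}\le\delta_i-\delta_i^2\le\frac14,$$
so $y_{\max}\le(1+\sqrt{17})/8<0.65$. Every denominator in (A.1) is therefore at most $1.65$, and
$$\sum_{j=1}^{n+1}u_j^2+\operatorname{tr}Y^2\le1.65\,\delta_i+\delta_i^2\le2.15\,\delta_i.\tag{A.2}$$

Give the symmetric matrices the trace inner product, and define the operator $\mathcal T=\sum_j\langle V_j,\cdot\rangle V_j$. It is positive semidefinite, has rank at most $D$, and does not depend on $i$. The leverages $\ell_i=\langle V_i,(\mathcal T+\mathrm{id})^{-1}V_i\rangle$ satisfy
$$\sum_i\ell_i=\operatorname{tr}\{\mathcal T(\mathcal T+\mathrm{id})^{-1}\}\le D.$$
The left side of (A.2) is $\langle Y,(\mathcal T+\mathrm{id})Y\rangle$. By the Cauchy–Schwarz inequality,
$$\delta_i^2=\langle V_i,Y\rangle^2\le2.15\,\ell_i\delta_i .$$
Thus $\delta_i\le2.15\,\ell_i$, and this also holds when $\delta_i=0$. Finally, $-\log(1-\delta)\le(2\log2)\delta$ on $[0,1/2]$, and $4.3\log2<3$. Summing $-\log(1-\delta_i)\le3\ell_i$ proves the lemma. □

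The next lemma uses three known facts about positive definite matrices.

- **(M1)** $\operatorname{tr}\exp(\log A+\log B)\le\operatorname{tr}(AB)$ (Golden–Thompson; see Bhatia (1997)).
- **(M2)** If $\sum_jC_j^\top C_j=I$, then $\log(\sum_jC_j^\top B_jC_j)\succeq\sum_jC_j^\top(\log B_j)C_j$. Here the $C_j$ are arbitrary square matrices (Hansen and Pedersen (2003)).
- **(M3)** $\operatorname{tr}Q-\operatorname{tr}A\le\operatorname{tr}\{Q(\log Q-\log A)\}\le\operatorname{tr}\{Q\log(Q^{1/2}A^{-1}Q^{1/2})\}$ (Klein's inequality, and Hiai and Petz (1991)).

**Lemma A.2** *For every sample and every $k\ge6\nu\log\nu$, we have $\widehat f^{[k]}\ge(1-\nu^{-2})\widehat f^{[\infty]}$ on $\mathcal S$.*

**Proof** Put $Q=\widehat A$ and $P_i=M(X_i)/p_Q(X_i)$. Then $\sum_iP_i+Q^{-1}=I$ and $\operatorname{tr}(QP_i)=1$. For positive definite $A$ with $\operatorname{tr}A\le\nu$, define
$$r_i=\frac{p_Q(X_i)}{p_A(X_i)},\qquad B=Q^{-1/2}AQ^{-1/2},$$
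$$\Delta(A)=\sum_i\log r_i-\log\det B,\qquad S(A)=\operatorname{tr}\{Q(\log Q-\log A)\}.$$

We have $G(A)=\sum_ir_iP_i+Q^{-1/2}B^{-1}Q^{-1/2}$. Apply (M2) with the matrices $P_i^{1/2}$ and $Q^{-1/2}$, and take the trace against $Q$:
$$\operatorname{tr}\{Q\log G(A)\}\ge\Delta(A).\tag{A.3}$$

Let $\chi(t)=t-1-\log t\ge0$. From $\log r_i\ge1-1/r_i$ and $\sum_i1/r_i=\operatorname{tr}A-\operatorname{tr}B$, we obtain
$$\Delta(A)\ge(\nu-\operatorname{tr}A)+\operatorname{tr}\chi(B).\tag{A.4}$$

Now use (M3), $\operatorname{tr}(QB)=\operatorname{tr}A$, $Q\preceq\nu I$ and (A.4):
$$0\le S(A)\le-\operatorname{tr}(Q\log B)=\operatorname{tr}\{Q\chi(B)\}+\nu-\operatorname{tr}A\le\nu\Delta(A).\tag{A.5}$$

By (M1), $\operatorname{tr}A_{k+1}\le\operatorname{tr}\{A_kG(A_k)\}=\nu$, so these bounds apply to every iterate. From (3), (A.3) and (A.5),
$$0\le S(A_{k+1})\le S(A_k)-\Delta(A_k)\le(1-1/\nu)S(A_k).$$
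Also $S(A_0)\le\nu\log N\le\nu^2/2$. With $B_k=Q^{-1/2}A_kQ^{-1/2}$, it follows that
$$\operatorname{tr}\chi(B_k)\le\Delta(A_k)\le S(A_k)\le\tfrac12\nu^2e^{-k/\nu}\le\tfrac12\nu^{-4}.$$
Since $\chi(t)\ge(1-t)^2/2$ for $0<t\le1$, we get $A_k\succeq(1-\nu^{-2})Q$. Together with $\operatorname{tr}A_k\le\nu$, this proves the lemma. □

**Proof of Theorem 1** Let $q=p_R\in\mathcal P(M)$, where $R\succeq0$ and $\operatorname{tr}R=1$. We may assume $KL(f,q)<\infty$. Add an independent observation $X_{n+1}$, and use the notation of Lemma A.1. Stationarity of $A$ gives
$$\sum_{i=1}^{n+1}\frac{q(X_i)}{p_A(X_i)}=\operatorname{tr}\{R(I-A^{-1})\}\le1.$$
Let $\widehat f_{(i)}=p_{A_{(i)}}/(n+N)$. Concavity of the logarithm and Lemma A.1 give
$$\frac1{n+1}\sum_{i=1}^{n+1}\log\frac{q(X_i)}{\widehat f_{(i)}(X_i)}\le\log\frac{n+N}{n+1}+\frac{3D}{n+1}\le\frac{N-1+3D}{n+1}.$$
The summands are at most $\log\nu$, because $A_{(i)}\succeq I\succeq R$. By exchangeability, each has expectation $E\,KL(f,\widehat f^{[\infty]})-KL(f,q)$.

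By Lemma A.2, replacing $\widehat f^{[\infty]}$ with $\widehat f^{[k]}$ increases the loss by at most $-\log(1-\nu^{-2})\le1/\nu\le1/(n+1)$. □

**Proof of Proposition 2** Again take $n+1$ observations, and fix $q\in\mathcal P$. We differentiate the shrinking argument of Blum and Kalai (1999). For $0\le t<1$, the map $p\mapsto(1-t)p+tq$ sends $\mathcal P$ into itself, with Jacobian $(1-t)^{D-1}$. Hence the polynomial
$$\varphi(t)=(1-t)^{D-1}\int_{\mathcal P}\prod_{i=1}^{n+1}\{(1-t)p(X_i)+tq(X_i)\}\,dp$$
satisfies $\varphi(t)\le\varphi(0)$. Therefore
$$0\ge\frac{\varphi'(0)}{\varphi(0)}=\sum_{i=1}^{n+1}\frac{q(X_i)}{\overline f_{(i)}(X_i)}-(n+D),$$
where $\overline f_{(i)}$ is (4) computed without $X_i$. Exchangeability gives
$$E\{q(X_{n+1})/\overline f(X_{n+1})\}\le(n+D)/(n+1).$$
Jensen's inequality completes the proof. □

### A.2. The minimax rates

We use two classical approximation results.

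- *Jackson's theorem* (Nikol'skii (1975)). There is a linear operator $J_m$ into the trigonometric polynomials of degree at most $m/2$ in each variable, such that $\|\psi-J_m\psi\|_\infty\le Cm^{-s}\|\psi\|_{C^s}$ for periodic $\psi$. Algebraic polynomials on the cube achieve the same order.
- *Bernstein's theorem.* On $\mathcal A^\tau(L)$, algebraic polynomials of that degree achieve uniform error $Ce^{-cm}$.

**Proof of Theorem 3** For a positive integrable function $p$, the inequality $\log t\le t-1$ gives
$$KL\Big(f,\frac p{\int p}\Big)\le\int\frac{f^2}p-2+\int p=\int\frac{(f-p)^2}p.\tag{A.6}$$

(i) Apply Jackson's theorem to $a^\top\Psi$ for every unit vector $a$. By linearity, $|\Psi-J_m\Psi|\le\eta:=CLm^{-s}$, with $C$ independent of $r$. Put $p=|J_m\Psi|^2+\eta^2$. By Example 1, $p/\int p$ belongs to the model. Moreover, $|\sqrt f-\sqrt p|\le2\eta$ and $\sqrt f\le2\sqrt p$, so $(f-p)^2/p\le36\eta^2$. Now apply (A.6) and Theorem 1.

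(ii) Take a polynomial $P$ of degree at most $m/2$ in each variable with $|f-P|\le\eta$. Here $\eta=Cm^{-s}$ or $Ce^{-cm}$, according to the class. Then $p=P+2\eta\ge\eta$, and $(f-p)^2/p\le9\eta$. Proposition 2 gives the claim for $\overline f_m$.

If $d=1$, then $p(x(\omega))$ is a nonnegative trigonometric polynomial of degree at most $m/2$ on the whole circle. By the Fejér–Riesz theorem, it is a sum of two squares of such polynomials. So Theorem 1 applies to $\widehat f_m$.

(iii) It suffices to prove the lower bounds for $H^2$. Fix a smooth function $\psi\not\equiv0$, supported in $(0,1)^d$, with $\int\psi=0$ and $|\psi|\le1/2$. Fix also a smooth density $f_0$ that vanishes on $[0,1/2]^d$. Divide $[0,1/2]^d$ into $(2h)^{-d}$ cubes with lower corners $z_j$, and set
$$f_\sigma=\rho+(1-\rho)f_0+h^s\sum_j\sigma_j\psi\Big(\frac{\cdot-z_j}h\Big),\qquad\sigma_j=\pm1.$$
For large $L$, these densities lie in $\mathcal R^s(L)$ when $\rho=1$, and in $\mathcal H^s(L)$ when $\rho=h^s$.

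Changing one sign alters $f_\sigma$ on one cube only, by a squared Hellinger distance of order $h^{2s+d}/\rho$. Choose $h$ so that this distance is of order $1/n$ and at most $1/n$. Assouad's lemma (Tsybakov (2009)) then gives the lower bound $ch^{-d}/n$. For the two choices of $\rho$, this is the first and the second rate.

For $\mathcal A^\tau(L)$, take
$$f_\sigma(x)=1+\frac1{2\sqrt n}\sum_{j\in\{1,\dots,J\}^d}\sigma_j\prod_{l=1}^d\sqrt2\cos(\pi j_lx_l),\qquad J=\Big\lfloor\frac{\log n}{4\pi d\tau}\Big\rfloor.$$
On the complex neighborhood, each product is at most $2^{d/2}n^{1/4}$ in modulus. So $|f_\sigma-1|\le1/2$ there for large $n$. Densities differing in one sign have $H^2\le1/(2n)$. Assouad's lemma gives MISE at least $cJ^d/n$, and (6) with $B=2$ transfers this bound to $H^2$.

(iv) From half of the sample, compute $\widehat f_m$ for $m=2^j$, $1\le j\le\lceil d^{-1}\log_2n\rceil$. If $d\ge2$, compute $\overline f_m$ as well. Conditionally on that half, apply Example 3 to these estimates, using the other half. The additional risk is $O((\log n)/n)$. For large $n$, the grid contains a value of $m$ that gives each stated rate. □

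### A.3. The lower bounds for scalar corrections

**Proof of Theorem 4** Write $T=\Phi\circ Z$. We first find $\theta\ge0$ such that
$$T(u_1^2+\theta)\ne\theta,\tag{A.7}$$
with $\Phi$ continuous near $Z(u_1^2+\theta)$.

If $T(u_1^2)>0$, take $\theta=0$. Otherwise, let $K_0(u)=\Phi'(Z(u_1^2))\kappa(u)$. For every bounded $g$, B1 shows that $t\mapsto T(u_1^2(1+tg))$ has a local minimum at zero. Hence $\int K_0u_1^2g\,du=0$, and so $K_0=0$ almost everywhere. Thus $T(u_1^2+\theta)=o(\theta)$, and any small $\theta>0$ works.

Let $\gamma=3$ for Hellinger loss and $\gamma=5$ for MISE. It suffices to bound the risk below by $cn^{-\gamma/(\gamma+d)}$ along subsequences of the following three types. Denote the argument of $\Phi$ in $\widehat f_h(x)$ by $Z_n(x)$.

*(a) $h\ge n^{-1/(\gamma+d)}$.* Then $nh^{d+2}\to\infty$. Take $f=c_h\{(x_1-1/2)^2+\theta h^2\}$, where $c_h\to12$. For $x\in[h,1-h]^d$ with $x_1=1/2+hz$ and $z$ fixed, the variable $Z_n(x)/(c_hh^2)$ has mean $Z((u_1+z)^2+\theta)$ and variance $O((nh^{d+2})^{-1})$. By B2, for small $|z|$,
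$$\frac{\widehat f_h(x)}{c_hh^2}\to T((u_1+z)^2+\theta)\quad\text{in probability},\qquad\text{whereas}\quad\frac{f(x)}{c_hh^2}=z^2+\theta.$$
By (A.7) and continuity, these two values differ for all $z$ in an interval around zero. Fatou's lemma gives Hellinger risk at least $ch^3$ and MISE at least $ch^5$. In both cases, $h^\gamma\ge n^{-\gamma/(\gamma+d)}$.

*(b) $h<n^{-1/(\gamma+d)}$ and $nh^d\to\infty$.* Take $f\equiv1$, and let $K_1=\Phi'(Z(1))\kappa$. Euler's identity for homogeneous functions gives $\int K_1=1$. We have $\|Z_n(x)-Z(1)\|=O_P((nh^d)^{-1/2})$. By B3 and Lindeberg's theorem,
$$\sqrt{nh^d}\,\{\widehat f_h(x)-1\}\to N\Big(0,\int K_1^2\Big)\quad\text{in law}.$$
The law on the left is the same for all $x\in[h,1-h]^d$. So both risks are at least $c/(nh^d)\ge cn^{-\gamma/(\gamma+d)}$.

*(c) $nh^d$ is bounded.* Take $f\equiv1$. With probability bounded away from zero, the window around $x$ is empty, and then $\widehat f_h(x)=\Phi(0)=0$. Both risks are bounded away from zero. □

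The weights in Theorem 5 need not have moments. The following lemma supplies truncated ones.

**Lemma A.3** *There are absolute constants $\pi_0\in(0,1/2)$ and $C$ with the following property. Let $\xi_1,\dots,\xi_n$ be iid with $n\ge C$, and suppose that $P(|\bar\xi-y|\le\sigma)\ge1-\pi_0$ for some $\sigma>0$. Then there is an interval $U$ such that*
$$P(\xi_1\notin U)\le C/n,\qquad|E[\xi_1-y\mid\xi_1\in U]|\le C\sigma,\qquad E[(\xi_1-y)^2\mid\xi_1\in U]\le Cn\sigma^2.$$

**Proof** By Esseen (1968), the probability that $\sum_i\xi_i$ lies in a given interval of length $\lambda$ is at most
$$C\big[nE\min\{(\xi_1-\xi_2)^2/\lambda^2,1\}\big]^{-1/2}.$$
Take $\lambda=2n\sigma$. Since $1-\pi_0\ge1/2$, Fubini's theorem gives a number $v$ with
$$E\min\{(\xi_1-v)^2/\lambda^2,1\}\le C_1/n,$$
where $C_1$ is absolute. Let $U=[v-\lambda,v+\lambda]$ and $n\ge2C_1$. Then $P(\xi_1\notin U)\le C_1/n$ and $\operatorname{Var}(\xi_1\mid\xi_1\in U)\le8C_1n\sigma^2$.

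All the $\xi_i$ lie in $U$ with probability at least $e^{-2C_1}$. Given this event, Chebyshev's inequality puts $\bar\xi$ within $2\sqrt{8C_1}\,\sigma$ of $E[\xi_1\mid\xi_1\in U]$ with probability at least $3/4$. With $\pi_0=e^{-2C_1}/2$, the resulting event must intersect $\{|\bar\xi-y|\le\sigma\}$. This bounds the conditional mean, and the bound on the second moment follows. □

**Proof of Theorem 5** For $a\in[0,1]$, let $f_a=c_a(x_1-a)^2$ be the normalized density, so that $3\le c_a\le12$. Put
$$r(x;f)=E_f\big(\widehat f(x)^{1/2}-f(x)^{1/2}\big)^2.$$
Let $\rho=\eta n^{-6/7}$ with $0<\eta\le1$, and suppose that the maximal risk is at most $\rho/4$. By Fubini's theorem, there is a point $x$ with $x_1\in[1/4,3/4]$ and
$$r(x;1)+\int_0^1r(x;f_a)\,da\le\rho.\tag{A.8}$$
Fix this $x$. Write $w=w(\cdot;x)$ and $\bar w=n^{-1}\sum_iw(X_i)$. Let $\ell=C_0\rho^{1/3}$, where $C_0\ge3$ and $4/C_0^3\le\pi_0$. For large $n$, we have $\ell\le1/8$.

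First, $\epsilon(x)\le\ell^2$. Otherwise $r(x;f_a)\ge\ell^2/4$ for $|a-x_1|\le\ell/7$, and the integral in (A.8) would be at least $\ell^3/14>\rho$.

Next, (A.8) gives $a\in[x_1+\ell,x_1+2\ell]$ with $r(x;f_a)\le\ell^2/C_0^3$. For this $a$, we have $\sqrt3\,\ell\le f_a(x)^{1/2}\le2\sqrt{12}\,\ell$. Under $f_a$, Markov's inequality gives $|\widehat f(x)^{1/2}-f_a(x)^{1/2}|\le\ell/2$ with probability at least $1-\pi_0$. On that event $\widehat f(x)>\ell^2$, so the truncation is inactive and
$$|\bar w|\le\sigma_1:=56\ell^2 .$$
In the same way, under $f\equiv1$ and with probability at least $1-\pi_0$,
$$|\bar w-1|\le\sigma_0:=3\sqrt{\rho/\pi_0}.$$

Apply Lemma A.3 under each of the two densities. For large $n$, it gives sets $U_0,U_1\subset[0,1]^d$ such that
$$\int_{U_0}w\ge\frac12,\qquad\int_{U_0}w^2\le C(1+n\sigma_0^2),\qquad\int_{U_1^c}f_a\le\frac Cn,\qquad\int_{U_1}w^2f_a\le Cn\sigma_1^2.$$

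Let $\delta=n^{-1/7}$ and $F=\{t\in[0,1]^d:|t_1-a|\le\delta\}$. The set $F\cup U_1^c$ has measure at most $2\delta+C/(n\delta^2)\le C\delta$. Also $\int_{F^c}1/f_a\le1/\delta$. By the Cauchy–Schwarz inequality,
$$\frac12\le\int_{U_0\cap(F\cup U_1^c)}|w|+\int_{U_1\setminus F}|w|\le C\{(1+n\sigma_0^2)\delta\}^{1/2}+C\Big(\frac{n\sigma_1^2}\delta\Big)^{1/2}.$$
The right side is at most $C(n^{-1/14}+\eta^{1/2}+\eta^{2/3})$, with $C$ absolute. This is a contradiction for small $\eta$ and large $n$. □

## References

Baraud, Y. and Birgé, L. (2018) "Rho-estimators revisited: general theory and applications", *The Annals of Statistics*, 46, 3767–3804.

Barron, A. R. and Sheu, C.-H. (1991) "Approximation of density functions by sequences of exponential families", *The Annals of Statistics*, 19, 1347–1369.

Bertin, K. and Klutchnikoff, N. (2011) "Minimax properties of beta kernel estimators", *Journal of Statistical Planning and Inference*, 141, 2287–2297.

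Bhatia, R. (1997) *Matrix Analysis*, New York: Springer.

Birgé, L. (1986) "On estimating a density using Hellinger distance and some other strange facts", *Probability Theory and Related Fields*, 71, 271–291.

Blum, A. and Kalai, A. (1999) "Universal portfolios with and without transaction costs", *Machine Learning*, 35, 193–205.

Blume-Kohout, R. (2010) "Hedged maximum likelihood quantum state estimation", *Physical Review Letters*, 105, 200504.

Catoni, O. (2004) *Statistical Learning Theory and Stochastic Optimization*, Berlin: Springer.

Chen, S. X. (1999) "Beta kernel estimators for density functions", *Computational Statistics and Data Analysis*, 31, 131–145.

Chen, S. X. (2000) "Probability density function estimation using gamma kernels", *Annals of the Institute of Statistical Mathematics*, 52, 471–480.

Compton, S., Lugosi, G., Mourtada, J., Qian, J. and Zhivotovskiy, N. (2026) "Ratio covers of convex sets and optimal mixture density estimation", preprint.

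Cover, T. M. (1984) "An algorithm for maximizing expected log investment return", *IEEE Transactions on Information Theory*, 30, 369–373.

Di Marzio, M. and Taylor, C. C. (2004) "Boosting kernel density estimates: a bias reduction technique?", *Biometrika*, 91, 226–233.

Esseen, C. G. (1968) "On the concentration function of a sum of independent random variables", *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 9, 290–308.

Gallant, A. R. and Nychka, D. W. (1987) "Semi-nonparametric maximum likelihood estimation", *Econometrica*, 55, 363–390.

Glad, I. K., Hjort, N. L. and Ushakov, N. G. (2003) "Correction of density estimators that are not densities", *Scandinavian Journal of Statistics*, 30, 415–427.

Hansen, F. and Pedersen, G. K. (2003) "Jensen's operator inequality", *Bulletin of the London Mathematical Society*, 35, 553–564.

Hiai, F. and Petz, D. (1991) "The proper formula for relative entropy and its asymptotics in quantum probability", *Communications in Mathematical Physics*, 143, 99–114.

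Igarashi, G. and Kakizawa, Y. (2018) "Multiplicative bias correction for asymmetric kernel density estimators revisited", Department of Policy and Planning Sciences Discussion Paper No. 1355, University of Tsukuba.

Jézéquel, R., Ostrovskii, D. M. and Gaillard, P. (2022) "Efficient and near-optimal online portfolio selection", preprint.

Jones, M. C. and Foster, P. J. (1993) "Generalized jackknifing and higher order kernels", *Journal of Nonparametric Statistics*, 3, 81–94.

Jones, M. C., Linton, O. and Nielsen, J. P. (1995) "A simple bias reduction method for density estimation", *Biometrika*, 82, 327–338.

Koren, T. and Levy, K. (2015) "Fast rates for exp-concave empirical risk minimization", *Advances in Neural Information Processing Systems*, 28.

Lin, C.-M., Cheng, H.-C. and Li, Y.-H. (2021) "Maximum-likelihood quantum state tomography by Cover's method with non-asymptotic analysis", preprint.

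Mourtada, J. and Gaïffas, S. (2022) "An improper estimator with optimal excess risk in misspecified density estimation and logistic regression", *Journal of Machine Learning Research*, 23.

Nikol'skii, S. M. (1975) *Approximation of Functions of Several Variables and Imbedding Theorems*, Berlin: Springer.

Ouimet, F. (2026) "Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-Hölder smoothness of the target", arXiv:2602.10103.

Rudi, A. and Ciliberto, C. (2021) "PSD representations for effective probability models", *Advances in Neural Information Processing Systems*, 34.

Schucany, W. R. and Sommers, J. P. (1977) "Improvement of kernel type density estimators", *Journal of the American Statistical Association*, 72, 420–423.

Terrell, G. R. and Scott, D. W. (1980) "On improving convergence rates for nonnegative kernel density estimators", *The Annals of Statistics*, 8, 1160–1163.

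Tsybakov, A. B. (2009) *Introduction to Nonparametric Estimation*, New York: Springer.

Yang, Y. and Barron, A. (1999) "Information-theoretic determination of minimax rates of convergence", *The Annals of Statistics*, 27, 1564–1599.
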